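\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\defeq}{\triangleq}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{\textbf{The Exact Size of Balls over Permutations\\
with the Infinity Metric}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an exact formula, valid for all $n$ and $r$, for the size of a ball of
radius $r$ in the space of permutations $S_n$ with the infinity metric. It is a
sum of residues over the polynomials that satisfy one divisibility condition.
There are $\binom{2r}{r}$ such polynomials, counted with multiplicity. The
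formula comes from showing that the transfer matrix of the problem is solved by
the Bethe ansatz. In particular, the growth rate of the ball for fixed $r$ is
the geometric mean of $r$ real numbers that solve $r$ explicit equations. It
can be computed in time polynomial in $r$ and in the number of digits, whereas
the earlier descriptions of it have size exponential in $r$. A single term of
the sum gives the size of the ball up to a factor $1+o(1)$ whenever
$n/(r^3\ln(2r))\to\infty$.
\end{abstract}

\begin{IEEEkeywords}
Bethe ansatz, infinity metric, permanent, permutation, rank modulation,
transfer matrix.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{H}{ow} many points does a ball contain? The ball-packing bound,
the Gilbert--Varshamov bound, and the basic bounds on covering codes all take
this number as their input. In the Hamming metric it is a sum of binomial
coefficients.

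This paper concerns the infinity metric on permutations, in which the distance
between two permutations is the largest difference between corresponding
entries. In the rank-modulation scheme for flash memories~\cite{JMSB}, this
metric describes errors that change the rank of each cell by a limited amount.
Both error-correcting codes~\cite{TS,KLTT} and covering codes~\cite{FSB} have
been studied for it. The ball of radius $r$ around the identity of $S_n$
consists of the permutations that move no symbol by more than $r$ places. Its
size is the permanent of a binary Toeplitz matrix with $2r+1$ diagonals of
ones.

The problem of counting these permutations goes back to Lagrange~\cite{Lag} and
Lehmer~\cite{Leh}. A closed formula is known when the radius is about half the
length or more~\cite{KS}. For a fixed radius one uses a transfer matrix with
$\binom{2r}{r}$ states~\cite{Klo,Sch}, a number that symmetry reduces by about
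one half; see~\cite{AK,Anw} for recent accounts. This gives a generating
function for each small $r$ separately. For large $r$, attention has turned to
estimates. Schwartz and Vontobel~\cite{SV}, whose paper is our starting point,
narrowed the gap between the upper and lower bounds to $0.029$ bits per symbol
for radii proportional to $n$. There are also general asymptotic formulas for
dense permanents in terms of their doubly-stochastic scaling~\cite{McC}, and a
randomized approximation scheme whose running time is polynomial in $n$ and in
the inverse of the error~\cite{JSV}.

Our goal is to solve the counting problem exactly. We show that the transfer
matrix, in which a symbol may jump across the whole band in one step, has
eigenvectors of the form that Bethe~\cite{Bet} found for the nearest-neighbor
Heisenberg spin chain.\footnote{The Bethe ansatz is exact. It is unrelated to
the Bethe permanent, an approximation discussed in~\cite{SV}.} We prove that
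these account for the entire spectrum, and we compute their weights. The result
is a counterpart, for the permanent of a band of ones, of Widom's formula for
banded Toeplitz determinants~\cite{Wid}. The dominant term comes from a real
solution of $r$ equations, which can be found in polynomial time. The full
formula has exponentially many terms, and we do not extract from it the
asymptotics for radii proportional to $n$.

To the best of our knowledge, the connection with the Bethe ansatz is new.
Several of our tools are adapted from the theory of spin chains, and we credit
them where they are used. No knowledge of that theory is assumed.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:results}
states the results. Section~\ref{sec:known} reviews the transfer matrix, and
Section~\ref{sec:new} solves it. Section~\ref{sec:conc} discusses implications
and open problems. The longer computations are in the appendices.

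\section{Notation}\label{sec:notation}

We write $[n]\defeq\{1,\dots,n\}$ and $[0,m)\defeq\{0,\dots,m-1\}$, and $I+t$
for the translate of a set $I$ of integers. The distance between $f,g\in S_n$
is $\max_{i\in[n]}|f(i)-g(i)|$. All balls of radius $r$ in $S_n$ have the same
size, denoted by $\abs{B_{r,n}}$. Throughout, $n$ and $r$ are positive
integers.

Some results hold for asymmetric bands as well. For integers $k\geq1$ and
$h\geq2k$, let
\[
 V_{h,k}(n)\defeq\bigl|\{f\in S_n : -k\leq f(i)-i\leq h-k
 \text{ for all } i\}\bigr|,\qquad
 \mu_{h,k}\defeq\lim_{n\to\infty}V_{h,k}(n)^{1/n}.
\]
Passing to inverses shows that $h\geq 2k$ is no loss of generality. We have
$\abs{B_{r,n}}=V_{2r,r}(n)$, and we call $\mu_r\defeq\mu_{2r,r}$ the
\emph{growth rate} of the ball.

For a polynomial $p(x)$ we write $p^{\pm}(x)\defeq p(x\pm1)$. Its remainder on
division by a monic polynomial $W$ is $p\bmod W$. Inequalities between vectors
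are coordinatewise.

\begin{definition}\label{def:bethe}
Fix $r$, and let
\[
 \cL p\defeq(x-1)(x+1)^{2r}\,p^-+x^{2r+1}\,p^+ .
\]
A \emph{Bethe polynomial} is a monic $Q\in\C[x]$ of degree $r$ such that
$Q(0)\neq0$ and $Q$ divides $\cL Q$. We put $\Lambda(Q)\defeq Q(-1)/Q(0)$.
\end{definition}

For $Q=x^r+q_{r-1}x^{r-1}+\dots+q_0$, write
$\cL Q\bmod Q=\sum_{j=0}^{r-1}\beta_j(q)x^j$. The Bethe polynomials are the
common zeros of $\beta_0,\dots,\beta_{r-1}\in\C[q]$ with $q_0\neq0$. Let
\[
 \cA\defeq\C[q_0,\dots,q_{r-1},q_0^{-1}]\big/(\beta_0,\dots,\beta_{r-1}).
\]
The \emph{multiplicity} of $Q$ is the dimension of the localization of $\cA$ at
$Q$, and $Q$ is \emph{simple} if its multiplicity is one. At an isolated zero
$Q$, we denote by $\Res_Q[a]$ the Grothendieck residue of
\[
 \frac{a(q)\,dq_0\wedge\dots\wedge dq_{r-1}}{\beta_0\cdots\beta_{r-1}} .
\]
At a simple zero this is the value of $a/\det(\partial\beta_i/\partial q_j)$.

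\begin{definition}\label{def:Z}
For a monic polynomial $W$ of degree $m$, let $Z(W)$ be the determinant of the
linear map
\[
 p\mapsto\bigl((x+1)^mp-x^mp^+\bigr)\bmod W
\]
on the polynomials of degree less than $m$.
\end{definition}

We shall use the following standard facts.
\begin{itemize}
\item \emph{Perron--Frobenius.} Let $T$ be a non-negative matrix with spectral
radius $\mu$, and let $\psi$ be a positive vector. If
$a\psi\leq T\psi\leq b\psi$, then $a\leq\mu\leq b$.

\item \emph{Weighted B\'ezout theorem.} Give $N$ variables positive integer
weights $w_i$, and take $N$ polynomials of weighted degrees at most $d_i\geq1$.
If their parts of degree exactly $d_i$ vanish together only at the origin, then
the quotient by the $N$ polynomials has dimension $\prod_i d_i/\prod_i w_i$.

\item \emph{Residue duality}~\cite{SS,CD}. Suppose $\dim\cA<\infty$, and let
$\langle a\rangle\defeq\sum_Q\Res_Q[a]$ for $a\in\cA$. Let $M(q,\tilde q)$ be a
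polynomial matrix with $\beta(\tilde q)-\beta(q)=M\cdot(\tilde q-q)$. If
$\det M=\sum_ia_i(q)b_i(\tilde q)$ in $\cA\otimes\cA$, then
\begin{equation}\label{eq:duality}
 a=\sum_i\langle a\,a_i\rangle\,b_i\qquad\text{for all }a\in\cA .
\end{equation}
(The version with $q_0$ inverted follows from the usual one by adding a
variable $t$ and the equation $tq_0=1$.)
\end{itemize}

\section{Results}\label{sec:results}

We first state the exact formula and then describe its dominant term. The
proofs are in Section~\ref{sec:new} and the appendices.

\subsection{The Exact Size}

\begin{theorem}\label{th:exact}
For every $r$ there are exactly $\binom{2r}{r}$ Bethe polynomials, counted with
multiplicity. The numbers $\Lambda(Q)$, with these multiplicities, are the
eigenvalues of the transfer matrix of Section~\ref{sec:known} with
$(h,k)=(2r,r)$. For every $n$,
\begin{equation}\label{eq:exact}
 \abs{B_{r,n}}=\sum_Q\Res_Q\bigl[(-1)^r\,Q(0)\,Z(Q)^2\,\Lambda(Q)^n\bigr],
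\end{equation}
where $Q$ ranges over the distinct Bethe polynomials. A Bethe polynomial is
simple if and only if $Z(Q^2)\neq0$. In that case its term
in~\eqref{eq:exact} equals $C(Q)\Lambda(Q)^n$, where
\[
 C(Q)\defeq\frac{Q(-1)^{2r}\,Z(Q)^2}{Z(Q^2)} .
\]
\end{theorem}

\subsection{The Dominant Term}

\begin{theorem}\label{th:growth}
Let $k\geq1$ and $h\geq2k$, and put $u_0\defeq0$. The equations
\begin{equation}\label{eq:bethe}
 \Bigl(1+\frac1{u_l}\Bigr)^{h+1}
 =\prod_{\substack{0\leq m\leq k\\ m\neq l}}\frac{u_l-u_m+1}{u_l-u_m-1},
 \qquad l\in[k],
\end{equation}
have exactly one real solution with $u_l-u_{l-1}>1$ for all $l\in[k]$. For this
solution,
\[
 \mu_{h,k}=\prod_{l=1}^k\Bigl(1+\frac1{u_l}\Bigr).
\]
For the ball, where $(h,k)=(2r,r)$, we also have
\begin{equation}\label{eq:geo}
 \mu_r=(u_1u_2\cdots u_r)^{1/r}.
\end{equation}
\end{theorem}

These are the Bethe equations of a Heisenberg chain whose length is the width
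of the band, except that one root is pinned at zero and has no equation of its
own.

\begin{theorem}\label{th:dominant}
Let $u$ be the solution in Theorem~\ref{th:growth} for $(h,k)=(2r,r)$. Then
$Q_r\defeq\prod_{l=1}^r(x-u_l)$ is a simple Bethe polynomial, and
$C_r\defeq C(Q_r)$ is positive. For all $n\geq102r^3$,
\[
 \abs{\ln\frac{\abs{B_{r,n}}}{C_r\,\mu_r^n}}\leq2r^2e^{-n/(102r^3)} .
\]
\end{theorem}

\begin{theorem}\label{th:algorithm}
Let $\varepsilon=2^{-b}$ for a positive integer $b$. The numbers
$u_1,\dots,u_k$ and $\mu_{h,k}$ of Theorem~\ref{th:growth} can be computed to
within $\varepsilon$, deterministically, in time polynomial in $h$ and $b$. So
can $\ln C_r$, with $h=2r$. Consequently, if
$n\geq102r^3\ln(4r^2/\varepsilon)$, then $\ln\abs{B_{r,n}}$ can be computed to
within $\varepsilon$ in time polynomial in $r$, $\log n$, and $b$.
\end{theorem}

\begin{example}
For $r=1$ and $Q=x-u$ we get $\beta_0=1+u-u^2$ and $Z(Q)=1$.
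Thus~\eqref{eq:exact} reads $\abs{B_{1,n}}=\sum_{u^2=u+1}u^{n+1}/(2u-1)$, which
is Binet's formula for the Fibonacci numbers. For $r=2$ we get
$u\approx(1.0435,5.2183)$, $\mu_2\approx2.3336$, and $C_2\approx0.4546$. This
agrees with the known generating function $(1-x)/(1-2x-2x^3+x^5)$. For $r=3$ we
get $u\approx(1.002,2.420,11.83)$ and $\mu_3\approx3.062$.
\end{example}

\section{Analysis of the Known Transfer Matrix}\label{sec:known}

A \emph{state} is a $k$-element subset of $[0,h)$. The transfer matrix $T$ is
indexed by states, with
\[
 T(I,J)\defeq\begin{cases}1&I\subseteq\{0\}\cup(J+1),\\0&\text{otherwise.}
 \end{cases}
\]
Let $I_0\defeq[0,k)$. For $I\subseteq[0,m)$, let
$\theta_mI\defeq\{m-1-i: i\in[0,m)\setminus I\}$, and write
$\theta\defeq\theta_h$. The following properties are standard.

\begin{lemma}\label{lem:transfer}
\begin{enumerate}
\item[(a)] $T^n(I,J)$ is the number of injections $\pi:[0,n)\to\mathbb Z$ such
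that $i\leq\pi(i)\leq i+h$ for all $i$, and $[0,n)\cup(J+n)$ is the disjoint
union of $I$ and the image of $\pi$. In particular,
$V_{h,k}(n)=T^n(I_0,I_0)$.
\item[(b)] All entries of $T^n$ are positive for $n\geq h$. Hence $\mu_{h,k}$
exists and is the spectral radius of $T$.
\item[(c)] If $h=2k$, then $\theta$ is an involution on the states,
$\theta I_0=I_0$, and $T(I,J)=T(\theta J,\theta I)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Given $\pi$, the set $I\cup\pi([0,t))$ contains $[0,t)$, since
$\pi(i)\geq t$ for $i\geq t$. Removing $[0,t)$ and translating by $-t$ leaves a
state. These states, for $0\leq t\leq n$, form a walk from $I$ to $J$, and each
walk arises from exactly one $\pi$. For $I=J=I_0$ the image of $\pi$ is
$[0,n)+k$.

(b) If $n\geq h$, then $([0,n)\cup(J+n))\setminus I$ is an $n$-element subset
of $[0,n+h)$. Its increasing enumeration is a valid $\pi$.

(c) We have $T(I,J)=1$ exactly when $i\in I$ implies $i-1\in J$ for all
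$1\leq i<h$. The contrapositive is the same condition for
$(\theta J,\theta I)$. The other two claims are immediate.
\end{IEEEproof}

\section{New Exact Solution}\label{sec:new}

Both the exact formula and the growth rate rest on Theorem~\ref{th:ansatz}
below, which applies $T$ to a $k$-parameter family of trial vectors.

\begin{definition}
Let $u=(u_1,\dots,u_k)$ have distinct entries outside $\{0,-1\}$. Put
$z(x)\defeq x/(x+1)$ and $z_l\defeq z(u_l)$. For a set of integers
$I=\{i_1<\dots<i_k\}$, Bethe's wave function~\cite{Bet} is
\begin{equation}\label{eq:psi}
 \psi_I(u)\defeq\sum_{\sigma\in S_k}\;\prod_{a<b}
 \frac{u_{\sigma(a)}-u_{\sigma(b)}-1}{u_{\sigma(a)}-u_{\sigma(b)}}\;
 \prod_{a=1}^kz_{\sigma(a)}^{i_a},
\end{equation}
with $\psi_\emptyset\defeq1$. We also put
\[
 \Lambda(u)\defeq\prod_{l=1}^kz_l^{-1},\qquad
 \alpha_l^{\pm}(u)\defeq\prod_{m\in[k]\setminus\{l\}}
 \frac{u_l-u_m\pm1}{u_l-u_m},
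\]
and we write $u_{\setminus l}$ for $u$ with $u_l$ deleted.
\end{definition}

Clearly $\psi_{I-1}=\Lambda\psi_I$. Grouping the terms of~\eqref{eq:psi} by
$\sigma(1)$ or by $\sigma(k)$ gives
\begin{equation}\label{eq:expand}
 \psi_I(u)=\sum_l\alpha_l^-z_l^{i_1}\psi_{I\setminus\{i_1\}}(u_{\setminus l})
 =\sum_l\alpha_l^+z_l^{i_k}\psi_{I\setminus\{i_k\}}(u_{\setminus l}).
\end{equation}

\begin{theorem}\label{th:ansatz}
Let $I$ be a state. If $0\notin I$, then $(T\psi)_I=\Lambda\psi_I$. If $0\in I$
and $J\defeq(I\setminus\{0\})-1$, then
\begin{align}
 \Lambda\psi_I&=\sum_lz_l^{-1}\alpha_l^-\,\psi_J(u_{\setminus l}),
 \label{eq:wanted}\\
 (T\psi)_I-\Lambda\psi_I&=\sum_lz_l^{-1}
 \bigl((u_l-1)\alpha_l^--u_lz_l^h\alpha_l^+\bigr)\,\psi_J(u_{\setminus l}).
 \label{eq:unwanted}
\end{align}
\end{theorem}

\begin{IEEEproof}
If $0\notin I$, the only successor of $I$ is $I-1$. So let $0\in I$. Applying
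\eqref{eq:expand} to $I-1=\{-1\}\cup J$ gives~\eqref{eq:wanted}.

The successors of $I$ are the sets $J\cup\{y\}$ with $y\in[0,h)\setminus J$.
Write $J=\{j_1<\dots<j_{k-1}\}$, $j_0\defeq-1$, and $j_k\defeq h$. We sum over
$y$ by the telescoping that underlies the highest-weight property of Bethe
vectors (see~\cite{KBI}). Fix $\sigma$. When $y$ lies in the $a$th gap,
$j_{a-1}<y<j_a$, it is the exponent of $z_{\sigma(a)}$, and
\[
 \sum_{j_{a-1}<y<j_a}z_{\sigma(a)}^y
 =u_{\sigma(a)}z_{\sigma(a)}^{j_{a-1}}-(u_{\sigma(a)}+1)z_{\sigma(a)}^{j_a}.
\]
This also holds for an empty gap. For $1\leq a<k$, the second term of gap $a$
and the first term of gap $a+1$ lead to the same monomial in the $z_l$. In this
monomial $z_{\sigma(a)}$ and $z_{\sigma(a+1)}$ both have exponent $j_a$. With
$d\defeq u_{\sigma(a)}-u_{\sigma(a+1)}$, the two coefficients add up to $-d-1$.
Together with the factor $(d-1)/d$ of~\eqref{eq:psi}, this gives $(1-d^2)/d$,
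which is odd in $d$. The product of all other factors is unchanged when
$\sigma(a)$ and $\sigma(a+1)$ are exchanged. These contributions therefore
cancel in the sum over $\sigma$.

Only the first term of gap $1$ and the second term of gap $k$ remain, so
\[
 (T\psi)_I=\sum_l(u_l+1)\bigl(\alpha_l^--z_l^h\alpha_l^+\bigr)
 \psi_J(u_{\setminus l}).
\]
Since $u_l+1=z_l^{-1}u_l$, subtracting~\eqref{eq:wanted}
gives~\eqref{eq:unwanted}.
\end{IEEEproof}

Thus $k$ equations on $u$ imply all $\binom hk$ eigenvector equations. We use
this first for real $u$, and then over the algebra $\cA$.

\subsection{The Real Solution}

Let $\cD$ be the set of $u\in\mathbb R^k$ with $u_l-u_{l-1}>1$ for all
$l\in[k]$, where $u_0=0$. For $u\in\cD$ define
\[
 F_l(u)\defeq(h+1)\ln\Bigl(1+\frac1{u_l}\Bigr),\qquad
 G_l(u)\defeq\sum_{\substack{0\leq m\leq k\\ m\neq l}}
 \ln\frac{u_l-u_m+1}{u_l-u_m-1},\qquad E\defeq F-G .
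\]
The equations~\eqref{eq:bethe} say that $E(u)=0$.

\begin{lemma}\label{lem:sandwich}
If $u\in\cD$ and $E(u)\geq0$, then $\psi(u)$ is a positive vector and
\[
 \Lambda(u)\leq\mu_{h,k}\leq\Lambda(u)\bigl(1+\max_lu_lE_l(u)\bigr).
\]
\end{lemma}

\begin{IEEEproof}
All differences $u_l-u_m$ exceed $1$ in absolute value. Hence every term
of~\eqref{eq:psi} and of~\eqref{eq:wanted} is positive. Since
\[
 e^{-E_l}=\frac{u_lz_l^h\alpha_l^+}{(u_l-1)\alpha_l^-},
\]
the $l$th term of~\eqref{eq:unwanted} is the $l$th term of~\eqref{eq:wanted}
multiplied by $(u_l-1)(1-e^{-E_l})$. This factor lies between $0$ and $u_lE_l$.
Now apply Perron--Frobenius.
\end{IEEEproof}

To solve the equations we use a potential function, an idea of Yang and
Yang~\cite{YY}. Let
\[
 \Phi(u)\defeq\sum_{0\leq m<l\leq k}\varphi(u_l-u_m),\qquad
 \varphi(d)\defeq(d+1)\ln(d+1)-(d-1)\ln(d-1).
\]
This function is continuous on the closure $\overline{\cD}$, and $\nabla\Phi=G$
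on $\cD$. We have $\varphi''(d)=-2/(d^2-1)<0$. Keeping only the terms with
$m=0$ therefore gives
\begin{equation}\label{eq:hessian}
 -\nabla^2\Phi(u)\succeq(2/u_k^2)\,\mathrm{Id}.
\end{equation}

\begin{lemma}\label{lem:response}
For every positive vector $f$ there is exactly one $u\in\cD$ with $G(u)=f$, and
it depends continuously on $f$. If $u,v\in\cD$ and $G(u)\geq G(v)$, then
$u\leq v$.
\end{lemma}

\begin{IEEEproof}
Since $\Phi$ grows logarithmically, $\Phi(u)-f\cdot u$ attains a maximum on
$\overline\cD$. The maximum is not on the boundary, because
$\varphi'(d)\to+\infty$ as $d\downarrow1$. Uniqueness and continuity follow
from~\eqref{eq:hessian} and the inverse function theorem.

For the last claim, let $l$ maximize $u_l-v_l$, and suppose that $u_l-v_l>0$.
Then $u_l-u_m\geq v_l-v_m$ for all $m$, with strict inequality for $m=0$. The
two sides have the same sign, and $\ln\frac{d+1}{d-1}$ is strictly decreasing
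on each of $d>1$ and $d<-1$. Hence $G_l(u)<G_l(v)$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:start}
For every $\kappa\geq8k^4$, the point $u_l=\kappa/(k-l+\frac12)^2$, $l\in[k]$,
lies in $\cD$ and satisfies $E(u)\geq0$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:start}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:growth}]
By Lemma~\ref{lem:response}, $H\defeq G^{-1}\circ F$ is an order-preserving map
from $\cD$ to $\cD$. Its fixed points are the solutions of~\eqref{eq:bethe}.
Let $u^{(0)}$ be the point of Lemma~\ref{lem:start}, and let
$u^{(t+1)}\defeq H(u^{(t)})$. (This is an instance of the concave--convex
procedure~\cite{YR}.) If $E(u^{(t)})\geq0$, then
$G(u^{(t+1)})=F(u^{(t)})\geq G(u^{(t)})$. Hence $u^{(t+1)}\leq u^{(t)}$ and
\begin{equation}\label{eq:residual}
 E(u^{(t+1)})=F(u^{(t+1)})-F(u^{(t)})\geq0 .
\end{equation}
So the sequence decreases, and its entries exceed $1$. The vectors $F(u^{(t)})$
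converge to a positive vector. By the continuity of $G^{-1}$, the limit $u^*$
of the sequence lies in $\cD$ and solves~\eqref{eq:bethe}.

By Lemma~\ref{lem:sandwich}, every solution $v\in\cD$ satisfies
$\Lambda(v)=\mu_{h,k}$. Given two solutions, choose $\kappa$ so large that
$u^{(0)}$ dominates both. Then $u^*$ dominates both as well. Since $\Lambda$ is
strictly decreasing in each coordinate, both solutions equal $u^*$.

The remaining claim~\eqref{eq:geo} is proved after Lemma~\ref{lem:count}.
\end{IEEEproof}

\subsection{All Solutions}

From now on $(h,k)=(2r,r)$ and $Q=\prod_l(x-u_l)$, so that
$\Lambda(u)=\Lambda(Q)$. We have $\alpha_l^{\pm}=\pm Q(u_l\pm1)/Q'(u_l)$, and
therefore
\begin{equation}\label{eq:TQ}
 (u_l-1)\alpha_l^--u_lz_l^h\alpha_l^+
 =-\frac{(\cL Q)(u_l)}{(u_l+1)^h\,Q'(u_l)} .
\end{equation}
In particular, $Q_r$ is a Bethe polynomial. Writing Bethe equations as a
divisibility condition is due to Baxter~\cite{Bax}. We count the solutions by
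means of a discrete Wronskian, as was done for the Heisenberg chain
in~\cite{PS,MTV}.

\begin{lemma}\label{lem:count}
We have $\dim\cA=\binom{2r}{r}$. In $\cA$, the identity $Q(0)Q(1)=1$ holds, and
$Q(-1)$ and the resultant $\varrho\defeq\prod_lQ(u_l+1)$ are units.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:count}.
\end{IEEEproof}

Multiplying the equations~\eqref{eq:bethe} together gives
$\Lambda^{2r+1}=\prod_l(u_l+1)/(u_l-1)$. Hence
$\mu_r^{2r}=Q_r(0)/Q_r(1)=Q_r(0)^2$, which proves~\eqref{eq:geo}.

The next two lemmas provide the weights. They adapt identities from the
six-vertex model. The quantity $Z$ is a specialization of the Izergin--Korepin
determinant~\cite{Ize,KBI}, and $\det M$ below is of Slavnov's
type~\cite{Sla}. A relation between two such determinants for the Heisenberg
chain appears in~\cite{KM}. We give direct proofs.

\begin{lemma}\label{lem:det}
Let $0\leq k\leq m$, $u=(u_1,\dots,u_k)$, and $v=(v_1,\dots,v_{m-k})$. Let
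$w=(u,v)$ and $W=\prod_j(x-w_j)$. Then, as rational functions,
\[
 \sum_{I\subseteq[0,m),\ |I|=k}\psi_I(u)\,\psi_{\theta_mI}(v)
 =\frac{Z(W)}{\prod_{j=1}^m(w_j+1)^{m-1}} .
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:det}.
\end{IEEEproof}

\begin{lemma}\label{lem:bezout}
Let $\tilde Q$ be a second monic polynomial of degree $r$, with coefficients
$\tilde q$. There is a polynomial matrix $M(q,\tilde q)$ with
$\beta(\tilde q)-\beta(q)=M\cdot(\tilde q-q)$ such that, in $\cA[\tilde q]$,
\[
 \det M=(-1)^r\,Q(0)\,Q(-1)^{-2r}\,Z(Q\tilde Q).
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:bezout}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exact}]
A symmetric rational function cannot have a simple pole along $u_l=u_m$. Hence
each $\psi_I$ is a polynomial in $q$, $Q(0)^{-1}$, and $Q(-1)^{-1}$, and so it
defines an element of $\cA$. Substitute~\eqref{eq:TQ} and
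$(\cL Q)(u_l)=\sum_j\beta_ju_l^j$ into~\eqref{eq:unwanted}. The coefficient of
each $\beta_j$ is symmetric, with at most simple poles along $u_l=u_m$, so it
is again such a polynomial. It follows that
\begin{equation}\label{eq:eigen}
 T\psi=\Lambda\psi\quad\text{over }\cA .
\end{equation}

By Lemmas~\ref{lem:det} and~\ref{lem:bezout}, in $\cA\otimes\cA$ we have
\[
 \det M=(-1)^r\,\frac{Q(0)}{Q(-1)}\,\tilde Q(-1)^{2r-1}
 \sum_I\psi_I(Q)\,\psi_{\theta I}(\tilde Q).
\]
Apply~\eqref{eq:duality} to $a=Q(-1)^{2r-1}b$, and cancel the unit
$Q(-1)^{2r-1}$. For every $b\in\cA$ we obtain
\begin{equation}\label{eq:basis}
 b=\sum_I\bigl\langle(-1)^rQ(0)Q(-1)^{2r-2}\,\psi_I\,b\bigr\rangle\,
 \psi_{\theta I}.
\end{equation}
Thus the $\binom{2r}{r}$ elements $\psi_I$ span $\cA$. By
Lemma~\ref{lem:count} they form a basis. By~\eqref{eq:eigen}, multiplication by
$\Lambda$ is represented in this basis by $T$, up to transposition. The
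eigenvalues of this multiplication are the values $\Lambda(Q)$, with the
multiplicities of the points $Q$. This proves the claims on the spectrum.

By~\eqref{eq:eigen} and Lemma~\ref{lem:transfer}, $\abs{B_{r,n}}$ is the
coefficient of $\psi_{I_0}$ in $\Lambda^n\psi_{I_0}$. Lemma~\ref{lem:det} with
$k=m=r$ gives $Q(-1)^{2r-2}\psi_{I_0}^2=Z(Q)^2$. Since $\theta I_0=I_0$,
taking $b=\Lambda^n\psi_{I_0}$ in~\eqref{eq:basis} yields~\eqref{eq:exact}.

Finally, $M(q,q)$ is the Jacobian matrix of $\beta$. By Lemma~\ref{lem:bezout},
its determinant at a Bethe polynomial is $(-1)^rQ(0)Q(-1)^{-2r}Z(Q^2)$. This
gives the criterion for simplicity and the value of $C(Q)$.
\end{IEEEproof}

Theorems~\ref{th:dominant} and~\ref{th:algorithm} are proved in
Appendices~\ref{app:dominant} and~\ref{app:algorithm}.

\section{Conclusion and Outlook}\label{sec:conc}

\subsection{Implications of the Exact Solution}

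Let $N(n,r)$ be the smallest size of a code in $S_n$ with covering radius at
most $r$. By counting and by~\cite[Th.~3]{FSB},
\[
 \frac{n!}{\abs{B_{r,n}}}\leq N(n,r)\leq\frac{n!\,(1+\ln n!)}{\abs{B_{r,n}}} .
\]
For every fixed $r$, the redundancy per symbol of optimal covering codes is
therefore
\[
 \lim_{n\to\infty}\frac1n\log_2\frac{n!}{N(n,r)}=\frac1r\sum_{l=1}^r\log_2u_l ,
\]
with $u$ as in Theorem~\ref{th:growth}. In the range of
Theorem~\ref{th:algorithm}, the ball-packing and Gilbert--Varshamov bounds can
be evaluated to the stated precision without forming the transfer matrix.
Outside coding theory, the numbers $\ln\mu_{h,k}$ are the entropies of the
non-trivial irreducible shifts of permutations of $\mathbb Z$ with restricted
movement studied by Schmidt and Strasser~\cite{SchStr}.
Theorem~\ref{th:growth} determines all of them.

\subsection{Open Problems}

We do not know whether every Bethe polynomial is simple. If so, no residues are
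needed in~\eqref{eq:exact}. Nor do we know the order of the shortest recurrence
for $\abs{B_{r,n}}$ for general $r$. It is at most
$\frac12\binom{2r}{r}+2^{r-1}$; see~\cite{AK}.

The scale $r^3$ in Theorem~\ref{th:dominant} is probably not optimal. It would
also be interesting to carry out the sum~\eqref{eq:exact} asymptotically for
radii proportional to $n$, the regime of~\cite{SV}. Finally, we leave open
whether $\abs{B_{r,n}}$ can be computed exactly in time polynomial in $n$ for
all $r$.

\appendices

\section{Proof of Lemma~\ref{lem:start}}\label{app:start}

Let $y_l\defeq k-l+\frac12$. Since $y_l<k$, we have $u_l\geq8k^2$. For distinct
$l,m\in[k]$,
\[
 \frac{|u_l-u_m|}{u_l}=\frac{|y_m^2-y_l^2|}{y_m^2}\geq\frac1{y_m}\geq\frac1k .
\]
Thus $|u_l-u_m|\geq u_l/k\geq8$, and this also holds for $m=0$. Hence
$u\in\cD$.

For $y$ in $Y\defeq\{\frac12,\frac32,\dots\}$, telescoping gives
\[
 \sum_{y'\in Y\setminus\{y\}}\frac{y^2}{y'^2-y^2}
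 =\frac y2\sum_{y'\in Y\setminus\{y\}}\Bigl(\frac1{y'-y}-\frac1{y'+y}\Bigr)
 =\frac y2\cdot\frac1{2y}=\frac14 .
\]
For $y=y_l$, the terms with $y'>k$ are positive. Therefore
\[
 \sum_{\substack{0\leq m\leq k\\m\neq l}}\frac{2u_l}{u_l-u_m}
 =2k+2\sum_{m\in[k]\setminus\{l\}}\frac{y_l^2}{y_m^2-y_l^2}\leq2k+\frac12 .
\]
For $|d|\geq2$ we have $\bigl|\ln\frac{d+1}{d-1}-\frac2d\bigr|\leq|d|^{-3}$.
Hence
\[
 u_lG_l\leq2k+\frac12+\frac{k^4}{u_l^2}\leq2k+\frac12+\frac1{64}.
\]
On the other hand, $h\geq2k$ gives
\[
 u_lF_l\geq(2k+1)\Bigl(1-\frac1{2u_l}\Bigr)\geq2k+1-\frac3{16}.
\]
Thus $E_l>0$.

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

\emph{Units.} Let $Q$ be a Bethe polynomial. If $Q(-1)=0$, then
$0=(\cL Q)(-1)=-Q(0)$, which is excluded. Next, suppose that $a$ is a common
root of $Q$ and $(x-1)Q^-$. Then $0=(\cL Q)(a)=a^{2r+1}Q(a+1)$ with $a\neq0$,
so $a+1$ is a common root as well. Repeating this gives infinitely many roots,
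a contradiction. By the Nullstellensatz, $Q(-1)$, $Q(1)$, and $\varrho$ are
units of $\cA$. In particular, $(x-1)Q^-$ is invertible modulo $Q$ in
$\cA[x]$.

\emph{A second presentation of $\cA$.} Let $P=\sum_{j<r}p_jx^j$ have
indeterminate coefficients, and put
\[
 e\defeq(x-1)(QP^--Q^-P)+QQ^--x^{2r}.
\]
This polynomial has degree less than $2r$. Let $\cA'$ be the quotient of
$\C[q,p]$ by its $2r$ coefficients. Modulo $Q$ we have
\[
 e\equiv-(x-1)Q^-P-x^{2r},\qquad e^+\equiv xQ^+P-(x+1)^{2r},
\]
and hence
\begin{equation}\label{eq:wronski}
 xQ^+e+(x-1)Q^-e^+\equiv-\cL Q\pmod Q .
\end{equation}
If $e=0$, then setting $x=1$ gives $Q(0)Q(1)=1$, and~\eqref{eq:wronski} shows
that $Q$ divides $\cL Q$. Conversely, over any $\cA$-algebra there is exactly
one $P$ of degree less than $r$ for which $Q$ divides $e$. For this $P$,
\eqref{eq:wronski} shows that $Q$ divides $e^+$, so $Q^-$ divides $e$. The
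polynomials $Q$ and $Q^-$ generate the unit ideal, so their product divides
$e$. The product is monic of degree $2r$, which forces $e=0$. Therefore
$\cA\cong\cA'$.

\emph{The dimension.} Give $q_j$ and $p_j$ the weight $r-j$. The coefficient of
$x^j$ in $e$ has weighted degree at most $2r-j$. Its part of that degree is the
coefficient of $x^j$ in
\[
 x(Q'P-QP')+Q^2-x^{2r}.
\]
Suppose that this polynomial vanishes at a complex point $(q,p)$. Then
\[
 (P/Q)'=\frac1x-\frac{x^{2r-1}}{Q^2}.
\]
If $Q\neq x^r$, the right-hand side has residue $1$ at $x=0$, which is
impossible for the derivative of a rational function. So $Q=x^r$. Then $P/Q$ is
constant, and $P=0$. The weighted B\'ezout theorem now gives
$\dim\cA'=(2r)!/(r!)^2$.

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

Let $K_mp\defeq p-z(x)^mp^+$. For functions $c_1,\dots,c_m$ of $x$, write
\[
 [c_1,\dots,c_m]\defeq\frac{\det(c_s(w_j))_{j,s}}{\det(w_j^{s-1})_{j,s}},
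 \qquad D_m(w)\defeq[K_m1,K_mx,\dots,K_mx^{m-1}].
\]
Evaluating polynomials at the roots of $W$ shows that
$Z(W)=D_m(w)\prod_j(w_j+1)^m$. Let $\Sigma_m(u;v)$ denote the sum in the lemma.
We prove that
\[
 \Sigma_m(u;v)=D_m(w)\prod_j(w_j+1)
\]
by induction on $m$. For $m=0$ both sides equal $1$.

If $0\in I$, then $\theta_mI=\theta_{m-1}((I\setminus\{0\})-1)$, and we expand
$\psi_I(u)$ by the first formula in~\eqref{eq:expand}. If $0\notin I$, then
$\theta_mI=\theta_{m-1}(I-1)\cup\{m-1\}$, and we expand $\psi_{\theta_mI}(v)$
by the second. This gives
\[
 \Sigma_m(u;v)=\prod_iz(u_i)\,\Bigl(
 \sum_l\frac{\alpha_l^-(u)}{z(u_l)}\Sigma_{m-1}(u_{\setminus l};v)
 +\sum_l\alpha_l^+(v)z(v_l)^{m-1}\Sigma_{m-1}(u;v_{\setminus l})\Bigr).
\]
Let $p\defeq\prod_i(x-1-u_i)\prod_i(x-v_i)$. Since $p(u_l+1)=0$ and $p(v_l)=0$,
we have
\[
 \frac{\alpha_l^-(u)}{z(u_l)(u_l+1)}=-\frac{(K_mp)(u_l)}{u_lW'(u_l)},\qquad
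 \frac{\alpha_l^+(v)z(v_l)^{m-1}}{v_l+1}=-\frac{(K_mp)(v_l)}{v_lW'(v_l)} .
\]
The induction hypothesis and a cofactor expansion along the last column now
yield
\begin{align*}
 \frac{\Sigma_m(u;v)}{\prod_iz(u_i)\prod_j(w_j+1)}
 &=-\sum_j\frac{(K_mp)(w_j)}{w_jW'(w_j)}\,D_{m-1}(w_{\setminus j})\\
 &=-[K_{m-1}1,\dots,K_{m-1}x^{m-2},\,x^{-1}K_mp]\\
 &=-\frac{[K_mx,\dots,K_mx^{m-1},\,K_mp]}{\prod_jw_j}.
\end{align*}
The last step uses $xK_{m-1}x^s=K_mx^{s+1}$. Since $\deg p=m$ and $K_mx^m=0$,
only the constant term of $p$ contributes. The last expression therefore equals
\[
 \frac{(-1)^mp(0)}{\prod_jw_j}\,D_m(w)=D_m(w)\prod_iz(u_i)^{-1},
\]
which completes the induction.

\section{Proof of Lemma~\ref{lem:bezout}}\label{app:bezout}

Let $\tau\in\C[q][x]$ be the quotient of $\cL Q$ by $Q$. Let $M$ be the matrix,
in the monomial basis, of the map
\[
 p\mapsto(\cL p-\tau p)\bmod\tilde Q
\]
on the polynomials of degree less than $r$. Applying this map to $\tilde Q-Q$
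gives $(\cL\tilde Q\bmod\tilde Q)-(\cL Q\bmod Q)$. Thus
$M\cdot(\tilde q-q)=\beta(\tilde q)-\beta(q)$.

We now work over $\cA[\tilde q]$, where $\cL Q=\tau Q$. Let
$\Gamma p\defeq(x+1)^{2r}p-x^{2r}p^+$. For $p_1,p_2$ of degree less than $r$,
let
\[
 \Xi(p_1,p_2)\defeq(x-1)(Q^-p_1-Qp_1^-)+Q^-p_2 ,
\]
a polynomial of degree less than $2r$. We compute the determinants of $\Xi$ and
of $\Gamma\Xi\bmod Q\tilde Q$. Their ratio is $Z(Q\tilde Q)$. In doing so we
may replace a polynomial of degree less than $2r$ by its remainder and its
quotient, in this order, on division by a monic polynomial of degree $r$. This
change of coordinates has determinant $1$.

On division by $Q^-$, the remainder of $\Xi(p_1,p_2)$ is
$-(x-1)Qp_1^-\bmod Q^-$. The quotient is $p_2$ plus a function of $p_1$. The
shift $p_1\mapsto p_1^-$ has determinant $1$, and the roots of $Q^-$ are the
$u_l+1$. Hence
\[
 \det\Xi=\prod_l\bigl(-u_lQ(u_l+1)\bigr)=Q(0)\varrho .
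\]

Direct expansion gives
\begin{align*}
 \Gamma\Xi(p_1,0)&=p_1\,\cL Q-Q\,\cL p_1=-Q\,(\cL p_1-\tau p_1),\\
 \Gamma\Xi(0,p_2)&\equiv(x+1)^{2r}Q^-p_2\pmod Q .
\end{align*}
On division by $Q$, the map $\Gamma\Xi\bmod Q\tilde Q$ therefore has the block
form
\[
 \begin{pmatrix}0&X\\-M&*\end{pmatrix},
\]
where $X$ is multiplication by $(x+1)^{2r}Q^-$ modulo $Q$. The determinant of
this block matrix is $\det X\det M$, and
\[
 \det X=\prod_l(u_l+1)^{2r}Q(u_l-1)=(-1)^rQ(-1)^{2r}\varrho .
\]
Thus $Z(Q\tilde Q)\,Q(0)\varrho=(-1)^rQ(-1)^{2r}\varrho\det M$. The lemma
follows because $\varrho$ and $Q(-1)$ are units.

\section{Proof of Theorem~\ref{th:dominant}}\label{app:dominant}

Let $\psi$ be the positive eigenvector given by $Q_r$. By Lemma~\ref{lem:det},
$Z(Q_r^2)>0$, so $Q_r$ is simple. The same lemma gives
\begin{equation}\label{eq:Cr}
 C_r=\frac{\psi_{I_0}^2}{\sum_I\psi_I\psi_{\theta I}}>0 .
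\end{equation}
It remains to show that $T^n$ is close to a matrix of rank one. We superimpose
two matchings, as in graphical condensation~\cite{Kuo}, and then switch pairs
of edges. The scale $r^3$ that results also appears in the localization theorem
of Drogin and Hern\'andez~\cite{DH} for the cycles of a random element of the
ball.

\emph{Two paths.} Let $I'$ arise from the state $I$ by replacing $a\in I$ with
$b\notin I$. Let $J'$ arise from $J$ by replacing $a'\in J$ with $b'\notin J$.
Let $\cX$ be the set of pairs $(\pi,\pi')$ counted by $T^n(I,J)T^n(I',J')$ in
Lemma~\ref{lem:transfer}(a). Call the arguments of $\pi$ and $\pi'$
\emph{rows}, and call their values \emph{columns}. For every row $i$, draw the
arcs $\pi'(i)\to i\to\pi(i)$. The resulting bipartite graph is a disjoint union
of cycles and two paths. The paths start at the columns $a$ and $n+b'$, and
they end at the columns $b$ and $n+a'$, in some order.

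Call a pair \emph{returning} if the path from $a$ ends at $b$. Exchanging $\pi$
and $\pi'$ on the rows of this path maps the returning pairs injectively to the
pairs counted by $T^n(I',J)T^n(I,J')$. For $0\leq t\leq n-h$, let $\cX_t$ be
the set of pairs in which the path from $a$ contains a row that is at least
$t$. These sets decrease with $t$, and each contains all non-returning pairs.

\emph{A switching.} We claim that if $t'\defeq t+3h\leq n-h$, then
\begin{equation}\label{eq:switch}
 |\cX_{t'}|\leq4h^2\,|\cX_t\setminus\cX_{t'}| .
\end{equation}
Take a pair in $\cX_{t'}$. Let
\[
 \Pi_1:\quad a=c_0\to i_1\to c_1\to\dots\to i_s\to c_s
\]
be the part of the path from $a$ before its first row that is at least $t'$.
Then $c_0<h$ and $c_s\geq t'$. The path into $b$ also contains a row that is at
least $t'$, because it is either the same path or the path from $n+b'$. Let
$\Pi_2$ be its part after the last such row. The paths $\Pi_1$ and $\Pi_2$ are
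disjoint, and all their rows are less than $t'$.

The path $\Pi_2$ leads from a column that is at least $t'$ to the column $b<h$.
It therefore has a row $i$ with $\pi(i)<t+2h\leq\pi'(i)$. This forces
$t+h\leq i<t+2h$, and so
\[
 c_0<\pi(i)<\pi'(i)<c_s .
\]
Let $\nu(c)$ be the number of columns of $\Pi_1$ that are less than $c$, and
let $\nu_0$ be the number of rows of $\Pi_1$ that are less than $i$. Recall
that $\pi(i_j)=c_j$ and $\pi'(i_j)=c_{j-1}$. If no $i_j$ forms an inversion of
$\pi$ with $i$, then $\nu_0=\nu(\pi(i))-1$. If no $i_j$ forms an inversion of
$\pi'$ with $i$, then $\nu_0=\nu(\pi'(i))\geq\nu(\pi(i))$. These cannot both
hold. Hence some $i_j$ forms an inversion with $i$ in one of the two maps.

The two rows of an inversion differ by less than $h$, and exchanging their
values preserves the band condition. Make this exchange. The new path from $a$
follows an initial part of $\Pi_1$ and then a final part of $\Pi_2$. It
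contains $i_j$ or $i$, both of which are at least $t$. So the new pair lies in
$\cX_t\setminus\cX_{t'}$. To undo the exchange it suffices to know the map, the
row $i$, and the row $i_j$. There are at most $2\cdot h\cdot2h$ choices, which
proves~\eqref{eq:switch}.

\emph{Conclusion.} By~\eqref{eq:switch} with $h=2r$, the fraction of
non-returning pairs is at most
\[
 \delta\defeq\Bigl(1+\frac1{16r^2}\Bigr)^{-\lfloor(n-2r)/(6r)\rfloor}
 \leq\exp\Bigl(-\frac1{17r^2}\Bigl(\frac n{6r}-\frac43\Bigr)\Bigr)
 \leq1.09\,e^{-n/(102r^3)} .
\]
Thus $(1-\delta)T^n(I,J)T^n(I',J')\leq T^n(I',J)T^n(I,J')$, and the same holds
with $I$ and $I'$ interchanged. For $n\geq102r^3$ we have $\delta<0.41$, so
\[
 \abs{\ln\frac{T^n(I,J)\,T^n(I',J')}{T^n(I',J)\,T^n(I,J')}}
 \leq\frac{\delta}{1-\delta}\leq2e^{-n/(102r^3)} .
\]
Every state is reached from $I_0$ by at most $r$ replacements. Summing at most
$r^2$ of these inequalities gives, for all states $I$ and $J$,
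\[
 e^{-\eta}\leq\frac{T^n(I,J)\,\abs{B_{r,n}}}{T^n(I,I_0)\,T^n(I_0,J)}
 \leq e^{\eta},\qquad\eta\defeq2r^2e^{-n/(102r^3)} .
\]
Multiply the numerator and the denominator by $\psi_{\theta I}\psi_J$, and sum
each of them over $I$ and $J$. By Lemma~\ref{lem:transfer}(c),
$(\psi_{\theta I})_I$ is a left eigenvector for $\mu_r$. The two sums are
therefore $\mu_r^n\abs{B_{r,n}}\sum_I\psi_I\psi_{\theta I}$ and
$\mu_r^{2n}\psi_{I_0}^2$. Their ratio lies between $e^{-\eta}$ and $e^{\eta}$,
and~\eqref{eq:Cr} completes the proof.

\section{Proof of Theorem~\ref{th:algorithm}}\label{app:algorithm}

\emph{Number of iterations.} Run the iteration from the proof of
Theorem~\ref{th:growth} with $\kappa=8k^4$. All entries of all iterates are at
most $R\defeq32k^4$. Let
$\gamma_t\defeq\ln\mu_{h,k}-\ln\Lambda(u^{(t)})\geq0$. By
Lemma~\ref{lem:sandwich} and~\eqref{eq:residual},
\[
 \gamma_{t+1}\leq R\sum_lE_l(u^{(t+1)})=R(h+1)(\gamma_t-\gamma_{t+1}).
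\]
Since $\mu_{h,k}\leq h+1$, it follows that
\[
 \gamma_t\leq\Bigl(1+\frac1{R(h+1)}\Bigr)^{-t}\ln(h+1).
\]
Moreover, $u^{(t)}\geq u^*$ gives $\sum_l(u_l^{(t)}-u_l^*)\leq R(R+1)\gamma_t$.
A number $t$ of iterations that is polynomial in $h$ and $b$ therefore suffices
for $u^*$, and hence for $\mu_{h,k}=\Lambda(u^*)$.

\emph{Cost of an iteration.} Let $\cD_R$ be the polytope
$\overline\cD\cap\{u_k\leq R\}$. For $v\in\cD_R$, let $H_R(v)$ maximize
$\Phi(u)-F(v)\cdot u$ over $u\in\cD_R$. The maps $H_R$ and $H$ agree on the
exact iterates. By~\eqref{eq:hessian}, the objective is strongly concave with
modulus $2/R^2$. Hence $H_R$ is Lipschitz with constant at most
$L\defeq(h+1)R^2$.

The objective is H\"older continuous with polynomially bounded constants, and
it can be evaluated to any precision in polynomial time. The ellipsoid
method~\cite[Sec.~4.3]{GLS} therefore finds a point of $\cD_R$ whose value is
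within $\zeta$ of the maximum, in time polynomial in $h$ and $\log(1/\zeta)$.
By strong concavity, this point is within $R\sqrt\zeta$ of $H_R(v)$. The error
accumulated over $t$ steps is at most $tL^tR\sqrt\zeta$. So polynomially many
bits of precision suffice.

\emph{The constant.} For $u\in\cD$, the term of~\eqref{eq:psi} in which
$\sigma$ is the identity shows that $\psi_I\geq2^{-kh}$ for every state $I$. By
Lemma~\ref{lem:det}, both $Z(Q_r)$ and $Z(Q_r^2)$ are at least $2^{-4r^2}$.
They are determinants of order at most $2r$. The entries of these determinants
are obtained by polynomial division, and they are integer polynomials in $u$
whose degrees and coefficient lengths are polynomial in $r$. Polynomially many
bits of $u$ therefore determine $\ln C_r$ to within $\varepsilon$, in
polynomial time.

For the last claim, compute $\ln C_r$ to within $\varepsilon/4$ and $\ln\mu_r$
to within $\varepsilon/(4n)$. By Theorem~\ref{th:dominant}, the remaining error
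is at most $\varepsilon/2$.

\end{document}
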